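# Storage versus Order of Convergence for Monotone Nonlinear Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

Scaled conjugate gradient projection methods aim to unite the small storage of conjugate gradients with the speed of Newton-type methods. We determine, up to logarithmic factors, how far this is possible. For $50\le m\le n$ we construct a randomized derivative-free projection method that stores $m$ vectors of length $n$ and converges for every solvable continuous monotone equation with a convex constraint. If the derivative at the solution is nonsingular and the linearization error is quadratic, its order of convergence per $n$ evaluations is almost surely at least $cm/\ln m$. Conversely, no method with this storage can guarantee more than $Cm\ln m$, provided that it does a bounded amount of algebraic work between evaluations and that function values carry only a fixed multiple of the digits attained so far. For a scale of rougher mappings, evaluated with correspondingly lower accuracy, the optimal asymptotic number of evaluations is proportional to $n/m$.

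## 1. Introduction

The problem studied here is to find $x$ with

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is closed and convex, and $F:R^n\to R^n$ is continuous and satisfies $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Gradients of convex functions are examples. In general, however, the Jacobian is not symmetric, so the theory of conjugate gradients does not carry over from optimization. For large $n$, the scarce resources are storage and evaluations of $F$.

Solodov and Svaiter [2] introduced the hyperplane projection technique, and Wang et al. [3] adapted it to constraints. Wang and Guan [1] combined it with Andrei's scaled conjugate gradient (SCALCG) direction [4], with the stated aim of obtaining the advantages of both conjugate gradient and Newton-type methods. Their analysis concerns global convergence and gives no rate. Gonçalves and Menezes [5] treated limited memory BFGS directions in this framework, and Jin et al. [6] studied Anderson acceleration.

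The classical orders of convergence belong to the two extremes of storage. Cohen [7] proved $n$-step quadratic convergence of restarted conjugate gradient methods for minimization. With a full matrix, Gay [8] proved $2n$-step quadratic convergence of Broyden's method. Shamanskii's method, and the secant method with points in general position, reach an order of about $n/\ln n$ per $n$ evaluations [9, 10]. Jiang and Mokhtari [11] obtained global superlinear rates for smooth strongly monotone equations by learning a Jacobian approximation. Between the extremes, the standard guarantee for limited memory BFGS is linear convergence, whatever the memory [12]. Marsden et al. [13] proved memory lower bounds for nonsmooth convex minimization, but these do not concern the order of convergence. We know of no earlier result that determines how the attainable order depends on storage.

Let $z_k$ be the $k$th point at which a method evaluates $F$, and put

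$$\nu_k=\min_{j\le k}\|F(z_j)\|,\qquad L_k=\ln(1/\nu_k). \tag{2}$$

Thus $L_k$ measures the number of correct digits, and the limiting value of $L_k^{n/k}$ is the R-order per $n$ evaluations. Consider roots with a nonsingular derivative and quadratic linearization error. We prove that the best such order attainable with $mn$ stored real numbers, $50\le m\le n$, lies between

$$c\,\frac{m}{\ln m}\qquad\text{and}\qquad C\,m\ln m. \tag{3}$$

The left-hand bound is attained almost surely by a globally convergent projection method (Theorem 6). The right-hand bound holds for all semialgebraic methods of bounded format, deterministic or randomized, when the values of $F$ may have relative errors $O(\nu_k^K)$ for any fixed $K\ge1$ (Theorem 10). Here $C$ depends only on $K$. The right-hand bound also holds for exact values and arbitrary deterministic computations if the stored numbers have $K\log_2(1/\nu_k)+O(1)$ bits (Theorem 11). We do not prove it when both the values and the stored numbers are exact.

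In these models a method with a fixed number of vectors, such as SCALCG, cannot attain the order of Newton-type methods as $n$ grows. For the rougher mappings and less accurate values of Condition C below, the loss is a full factor of order $n/m$ in the number of evaluations.

Section 2 describes the method, and Section 3 proves its convergence and rate. Section 4 contains the lower bounds.

## 2. The Method

We first recall the linear algebra behind the method. The IDR($s$) method of Sonneveld and van Gijzen [14] drives the residual of a linear system through nested subspaces whose dimensions drop by $s$. Vectors saved from a late subspace make further systems much cheaper to solve, as in the recycling method of Neuenhofen and Greif [15]. We write this idea as a limited memory secant update. To exclude breakdown for every nonsingular matrix, we use a random diagonal scaling, a device from black box linear algebra [16].

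Given $50\le m\le n$, set $t=\lceil n/\lfloor m/50\rfloor\rceil$, $s=\lceil n/t\rceil$, and $n'=ts$. Then

$$s\le m/50,\qquad t\le101n/m,\qquad n\le n'<n+t\le2n. \tag{4}$$

We append $n'-n$ unconstrained variables, on which $F$ acts as the identity. This preserves all our hypotheses, so in Sections 2 and 3 we work in $R^{n'}$.

Let $B$ be a square matrix, $U\in R^{n'\times s}$, and $p_1\in R^{n'}$. We generate $t(s+1)$ pairs $(p_i,y_i)$, divided into $t$ consecutive blocks of $s+1$ pairs. Starting from $H_0=I$, let

$$y_i=Bp_i,\qquad p_{i+1}=p_i-H_{j-1}y_i\quad\text{if } i+1\text{ belongs to block }j. \tag{5}$$

When block $j$ is complete, its first $s$ vectors $p_i$ and $y_i$ form the columns of $X_j$ and $Y_j$, and

$$H_j=I+(X_j-Y_j)(U^TY_j)^{-1}U^T. \tag{6}$$

This correction of the identity has rank at most $s$ and satisfies the secant equations $H_jY_j=X_j$.

**Lemma 1.** *Let $A$ be nonsingular and $B=DA$, with $D$ diagonal. For almost every $(D,U,p_1)$, all the matrices $U^TY_j$ are nonsingular, and*

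$$(I-H_tB)^t=0. \tag{7}$$

*Proof.* The polynomial $\det(\lambda I-DA)$ is monic in $\lambda$ and has degree at most one in each entry of $D$. A repeated factor therefore cannot involve $D$. Setting $D=0$ shows that it would be a power of $\lambda$, which contradicts $\det A\ne0$. Hence the discriminant in $\lambda$ is a nonzero polynomial in $D$. For almost every $D$, the matrices $B$ and $N=I-B$ are thus nonsingular and have distinct eigenvalues. Fix such a $D$ and put $v=Bp_1$.

For $1\le j\le t$, consider the $js\times js$ matrix

$$\big[U^TN^{a+b}v\big]_{0\le a<j,\ 0\le b<js}. \tag{8}$$

Its determinant is a nonzero polynomial in $(U,v)$. To see this, allow complex entries and take the columns of $U$ to be $(N^T)^{(i-1)j}u$, $1\le i\le s$. After a row permutation, (8) becomes the Hankel matrix with entries
$$u^TN^{a+b}v=\sum_l w_l\lambda_l^{a+b},\qquad 0\le a,b<js,$$
where the $\lambda_l$ are the eigenvalues of $N$. Choose $u,v$ so that $js$ of the weights equal one and the others vanish. The determinant is then the square of a nonzero Vandermonde determinant. We may therefore assume that all the matrices (8) are nonsingular.

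Define the nested subspaces
$$G_j=\{y:U^TN^{-a}y=0\text{ for }1\le a\le j\},\qquad G_0=R^{n'}.$$
Then $N(G_j\cap\ker U^T)\subset G_{j+1}$, and (8) with $j=t$ gives $G_t=\{0\}$. Whenever $H_j$ is defined, $BX_j=Y_j$ gives

$$I-BH_j=N\Pi_j,\qquad \Pi_j=I-Y_j(U^TY_j)^{-1}U^T,\qquad U^T\Pi_j=0. \tag{9}$$

We claim that the vectors $y$ of block $j$ lie in $G_{j-1}$ and have the form $N^{j-1}\pi(N)v$, with monic polynomials $\pi$ of the successive degrees $(j-1)s,\ldots,js$. For $j=1$ they are $v,Nv,\ldots,N^sv$.

Assume the claim for $j$. A nontrivial combination of the columns of $Y_j$ is $N^{j-1}\pi(N)v\in G_{j-1}$, with $\pi\ne0$ and $\deg\pi<js$. If $U^T$ annihilated it, we would have $U^TN^a\pi(N)v=0$ for $0\le a<j$, contrary to the nonsingularity of (8). So $U^TY_j$ is nonsingular.

Each vector of block $j+1$ is $N\Pi_j$ times its predecessor. Inductively that predecessor lies in $G_j\subset G_{j-1}$ or is the last vector of block $j$, so the new vector lies in $G_j$. The predecessor also has the form $N^{j-1}\pi(N)v$ with $\pi$ monic of degree at least $js$, and $\Pi_j$ subtracts only terms of degree less than $js$. The new vectors are consequently of the form $N^j\pi(N)v$, with monic polynomials of degrees $js,\ldots,(j+1)s$. This proves the claim.

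The columns of $Y_t$ lie in every $G_j$ with $j<t$. Hence $N\Pi_t$ maps $G_j$ into $G_{j+1}$ for each $j<t$, and $(I-BH_t)^t=0$. Finally, $I-H_tB$ is similar to $I-BH_t$. □

We write $\widetilde F(z)$ for the value returned by an evaluation at $z$; it may contain a small error. The value at the current iterate is stored and reused. The acceptance test below is a familiar way of coupling a fast step with a safe one; compare [17].

**Algorithm 2.**

*Step 0.* Choose $x_0\in\Omega$ and an integer $\ell\ge1$. Draw the diagonal of $D$ and the entries of $U,p_1$ independently from the standard normal distribution. Set $i=0$.

*Step 1.* Put $h_i=\|\widetilde F(x_i)\|$ and $\mu_i=\min\{h_0,\ldots,h_i\}$. If $h_i=0$, stop.

*Step 2.* Compute $H=H_t$ by (5) and (6), replacing each product $Bp$ by

$$h_i^{-1}D\big(\widetilde F(x_i+h_ip)-\widetilde F(x_i)\big). \tag{10}$$

If some $U^TY_j$ is singular, go to Step 4. Otherwise, starting from $w=x_i$, perform $\ell t$ updates

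$$w:=w-HD\widetilde F(w), \tag{11}$$

and set $w_i=P_\Omega[w]$.

*Step 3.* If $\|\widetilde F(w_i)\|\le\mu_i/2$ and $\|w_i-x_i\|\le\sqrt{\mu_i}$, accept $x_{i+1}=w_i$ and go to Step 5.

*Step 4.* Let $d_i=-\widetilde F(x_i)/\max\{1,h_i\}$. Find the first $\alpha_i\in\{1,1/2,1/4,\ldots\}$ for which $\hat x_i=x_i+\alpha_id_i$ satisfies $\langle\widetilde F(\hat x_i),\widetilde F(x_i)\rangle\ge h_i^2/2$. Set

$$g_i=\frac{\widetilde F(\hat x_i)}{\|\widetilde F(\hat x_i)\|},\qquad a_i=\langle g_i,x_i-\hat x_i\rangle,\qquad x_{i+1}=P_\Omega[x_i-a_ig_i]. \tag{12}$$

*Step 5.* Increase $i$ by one and return to Step 1.

The matrix $H_j$ is kept in the factored form (6), and only two blocks are needed at any time. The storage is at most that of $6s+10$ vectors of length $n'$ and ten scalars. By (4), this is less than $mn$ numbers. Apart from projections, the work is $O(mn)$ operations per evaluation on average.

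## 3. Convergence Analysis

We use the following conditions. Exact values satisfy every requirement on $u_k$.

*Condition A.* The mapping $F$ is continuous and monotone on $R^n$, and the solution set $S$ of (1) is nonempty.

*Condition B.* The $k$th evaluation satisfies $\|\widetilde F(z_k)-F(z_k)\|\le u_k\|F(z_k)\|$, where $u_k\le1/10$ and $\sum_ku_k<\infty$.

For $0<\beta\le1$, define
$$\omega(r)=\exp\big(-(\ln(1/r))^\beta\big)\quad(0<r<1),$$
with $\omega(0)=0$ and $\omega(r)=1$ for $r\ge1$. This function is nondecreasing, and $\omega(2r)=O(\omega(r))$.

*Condition C.* For some $x^*\in S$ and some nonsingular matrix $A$,

$$F(x)=A(x-x^*)+O\big(\omega(\|x-x^*\|)\,\|x-x^*\|\big)\quad(x\to x^*), \tag{13}$$

and $u_k=O(\omega(\nu_k))$.

For $\beta=1$ we have $\omega(r)=r$, and the expansion (13) holds whenever the Jacobian is Lipschitz continuous. Smaller values of $\beta$ allow rougher mappings.

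**Lemma 3.** *Under Conditions A and B, Step 4 is well defined. If $\bar x\in S$ and $V_i=1+\|x_i-\bar x\|^2$, this step gives*

$$V_{i+1}\le(1+16u^2)V_i-a_i^2/2, \tag{14}$$

*where $u$ is the error bound of the evaluation at $\hat x_i$.*

*Proof.* If $\|F(z)-F(x_i)\|\le\|F(x_i)\|/5$, then
$$\|\widetilde F(z)-\widetilde F(x_i)\|\le0.42\|F(x_i)\|\le h_i/2,$$
so $z$ passes the line search test. By continuity the search terminates, and $a_i>0$.

Monotonicity gives $\langle F(\hat x_i),\hat x_i-\bar x\rangle\ge0$. Hence $\langle g_i,x_i-\bar x\rangle\ge a_i-2u\|\hat x_i-\bar x\|$. Since $P_\Omega$ is nonexpansive,
$$V_{i+1}\le V_i-a_i^2+4ua_i\|\hat x_i-\bar x\|\le V_i-a_i^2/2+8u^2\|\hat x_i-\bar x\|^2.$$
Finally, $\|\hat x_i-x_i\|\le1$ gives $\|\hat x_i-\bar x\|^2\le2V_i$. □

**Theorem 4.** *Under Conditions A and B, Algorithm 2 either stops at a solution or generates a sequence that converges to a solution.*

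*Proof.* If $h_i=0$, then $F(x_i)=0$ by Condition B. Suppose that the algorithm does not stop. Each acceptance in Step 3 at least halves $\mu_i$, so the accepted steps have summable lengths. A step of length $\lambda$ gives $V_{i+1}\le(1+\lambda+\lambda^2)V_i$. Together with (14), this shows that $V_i$ converges for every $\bar x\in S$ and that $\sum a_i^2<\infty$. In particular, the iterates are bounded.

Suppose that $\inf_i\|F(x_i)\|>0$. Then only finitely many trial points are accepted. Uniform continuity on bounded sets and the first paragraph of the preceding proof bound $\alpha_i$ away from zero. Consequently
$$a_i\ge\frac{\alpha_ih_i^2}{2\max\{1,h_i\}\,\|\widetilde F(\hat x_i)\|}$$
is bounded away from zero, a contradiction. Some cluster point therefore belongs to $S$. Taking it as $\bar x$ gives $V_i\to1$. □

**Lemma 5.** *Let $x^*\in S$, let $A$ be nonsingular, and let $(D,U,p_1)$ satisfy the conclusion of Lemma 1. There are $C_1\ge1$ and $\eta_0>0$ with the following property. Put $e=\|x_i-x^*\|>0$ and let $\eta\le\eta_0$. Suppose that*

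$$\|\widetilde F(z)-A(z-x^*)\|\le\eta\|z-x^*\| \tag{15}$$

*for every value used in Step 2 at a point with $\|z-x^*\|\le C_1e$. Then Step 2 does not break down, and*

$$\|w_i-x^*\|\le(C_1\eta)^\ell e. \tag{16}$$

*Proof.* The constants implied below depend only on $A,D,U,p_1$. We choose $C_1$ larger than all of them at the end.

Let $H^*$ be the matrix obtained from exact products with $B=DA$. Formulas (5) and (6) are a finite composition of rational maps that are defined at the exact data. If each product is perturbed by at most a sufficiently small $\delta$, there is thus no breakdown, each $p_j$ changes by at most one, and $H=H^*+O(\delta)$.

For small $\eta$, (15) at $x_i$ gives $e/(2\|A^{-1}\|)\le h_i\le2\|A\|e$. If $p_j$ is within one of its exact value, then $x_i+h_ip_j$ is within $O(e)$ of $x^*$, and (10) differs from $Bp_j$ by $O(\eta)$. By induction on $j$ this holds for all the products. Hence $H=H^*+O(\eta)$.

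As long as $\|w-x^*\|\le C_1e$, an update (11) multiplies $w-x^*$ by a matrix $I-H^*B+O(\eta)$. Products of at most $t$ such matrices are bounded. By (7), a product of exactly $t$ of them has norm $O(\eta)$, which is less than one for small $\eta_0$. All the points therefore stay within $O(e)$ of $x^*$, and every $t$ updates reduce the error by a factor $O(\eta)$. Projection onto $\Omega$ does not increase it. □

**Theorem 6.** *Let Conditions A and B hold, and let $F$ have a nonsingular derivative at $x^*\in S$. With probability one, Algorithm 2 stops at $x^*$ or converges to it Q-superlinearly, eventually using at most*
$$Q=n+(\ell+2)t$$
*evaluations per iteration. In the latter case, Condition C implies*

$$\liminf_{k\to\infty}L_k^{1/k}\ge(\ell+1)^{1/Q}\quad(\beta=1),\qquad \liminf_{k\to\infty}\frac{L_k^{1-\beta}}k\ge\frac{(1-\beta)\ell}{Q}\quad(\beta<1). \tag{17}$$

*In particular, the respective choices $\ell=\lceil m/\ln m\rceil$ and $\ell=m$ give, with an absolute constant $c>0$,*

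$$\liminf_{k\to\infty}L_k^{n/k}\ge\frac{cm}{\ln m}\quad(\beta=1),\qquad \liminf_{k\to\infty}\frac{L_k^{1-\beta}}k\ge c(1-\beta)\frac mn\quad(\beta<1). \tag{18}$$

*Proof.* The zero set of a continuous monotone mapping on the whole space is convex, and $x^*$ is an isolated zero. Hence $S=\{x^*\}$. Lemma 1 applies to $A=F'(x^*)$ with probability one. If the algorithm does not stop, then $e_i=\|x_i-x^*\|\to0$ by Theorem 4. Differentiability and $u_k\to0$ give (15) with $\eta=\eta_i\to0$. Thus $\|w_i-x^*\|=o(e_i)$.

Since $h_i\to0$, there are infinitely many indices with $h_i=\mu_i$. At such indices $\mu_i$ is comparable to $e_i$. Once $i$ is large, both tests of Step 3 hold there, and then $h_{i+1}=\mu_{i+1}$. All later trial points are therefore accepted. Each of these iterations uses $t(s+1)+\ell t\le Q$ evaluations.

Under Condition C we may take $\eta_i=O(\omega(e_i))$, because $\nu_k\le\|F(x_i)\|$ from the evaluation at $x_i$ onward. With $E_i=\ln(1/e_i)$, (16) becomes
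$$E_{i+1}\ge E_i+\ell E_i^\beta-O(1).$$
For $\beta=1$, this gives $\liminf E_i^{1/i}\ge\ell+1$. For $\beta<1$, it gives $E_{i+1}^{1-\beta}-E_i^{1-\beta}\ge(1-\beta)\ell-o(1)$. As $L_k\ge E_i-O(1)$ once $k\ge iQ+O(1)$, we obtain (17).

By (4), $\ell=\lceil m/\ln m\rceil$ gives $Q\le n(1+O(1/\ln m))$, and $\ell=m$ gives $Q=O(n)$. This proves (18). □

If $F$ is Lipschitz continuous, Rademacher's theorem and the area formula show that, for almost every $b$, the derivative exists and is nonsingular at every solution of $F(x)=b$. The first assertion of Theorem 6 then applies to almost every solvable problem of this form, already with $m=50$.

## 4. Lower Bounds

A single real number can encode a whole matrix. A bound on storage is therefore meaningful only if the operations or the word length are restricted. We begin with the operations.

A semialgebraic set has *format* at most $\Delta$ if it is a Boolean combination of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. Their real coefficients are unrestricted. The format of a map is that of its graph.

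**Definition 7.** An *algebraic method with storage $m$* has a state $\sigma_k\in R^{mn}$, with $\sigma_1$ given, and proceeds by

$$z_k=\Psi_k(\sigma_k),\qquad \sigma_{k+1}=\Phi_k\big(\sigma_k,\widetilde F(z_k)\big). \tag{19}$$

The maps $\Psi_k,\Phi_k$ are semialgebraic, of format at most $\Delta$. The bound $\Delta$ may depend on $n$ and $m$ in any way, but not on $k$. A *randomized* method is a random choice among such methods with a common $\Delta$.

This permits any bounded number of arithmetic operations, square roots, and comparisons between evaluations. For $\Omega=R^n_+$ it includes Algorithm 2 and the method of [1]. It also includes limited memory quasi-Newton, Anderson, and finite difference Newton–Krylov methods with the given storage and with backtracking based on values of $F$.

We first estimate how often a few matrix-vector products can solve a linear system accurately. Give the symmetric $n\times n$ matrices the Frobenius norm, and let $d=n(n+1)/2$. Let $\mathcal A$ consist of those with spectrum in $[1/2,2]$, and let $\mathbb B$ be the unit ball of $R^n$. A *$T$-step procedure* chooses $v_1,\ldots,v_T$, each as a Borel function of $b$ and the preceding products $Av_j$. Put
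$$\operatorname{res}(A,b)=\min_{j\le T}\|Av_j-b\|.$$

The conditioning argument in the next proof is of the kind used by Braverman et al. [18]. The use of several right-hand sides is modeled on time–space bounds for inverting functions with advice [19].

**Lemma 8.** *Let $R\ge1$ be an integer and $0<a<n-RT$. Every $T$-step procedure satisfies*

$$\int_{\mathcal A}\Big(\int_{\mathbb B}\operatorname{res}(A,b)^{-a}\,db\Big)^R dA\le C(n,a). \tag{20}$$

*Proof.* Draw $A$ with density proportional to $\exp(-\operatorname{tr}A^2/4)$, which is bounded below on $\mathcal A$. Run the procedure successively on independent uniform vectors $b_1,\ldots,b_R\in\mathbb B$. It suffices to bound the expectation of $1_{\mathcal A}(A)\prod_j\operatorname{res}(A,b_j)^{-a}$.

Let $W$ be the subspace on which $A$ has been revealed in all runs so far. Answer a request $v$ by revealing $Aq$, where $q\perp W$ is a measurably chosen unit vector with $v\in W'=W+\operatorname{span}\{q\}$. The dimension never exceeds $RT$. By orthogonal invariance and induction, conditionally on the history, the compression of $A$ to $W^\perp$ has the same Gaussian law in the smaller dimension.

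Call a history *regular* if it is consistent with some matrix of $\mathcal A$. Every prefix of a regular history is regular. Such a history determines the Galerkin residual of the current right-hand side,
$$g=b-Aw,\qquad w\in W,\qquad g\perp W.$$
If $A\in\mathcal A$, then $g$ minimizes the $A^{-1}$-norm over $b-AW$. Hence $\|g\|\le2\operatorname{res}(A,b)$ at the end of the run.

At the start of a run, $g$ is the component of the new $b$ in $W^\perp$ plus a known linear function of its component in $W$. Since $a<\dim W^\perp$, the conditional expectation of $\|g\|^{-a}$ is at most $C$.

Now consider one request. The history determines the vector $q'\in q+W$ with $Aq'\perp W$. Write $Aq'=\alpha q+h$, where $h\perp W'$. The new residual is

$$g'=g-\langle q,g\rangle q-\frac{\langle q,g\rangle}{\alpha}h. \tag{21}$$

Given the history and $\alpha$, the vector $h$ is a translate of a standard Gaussian vector in $W'^\perp$. If the new history is regular, then $\alpha=\langle q',Aq'\rangle\in[1/2,2]$ and $\|h\|^2\le\|Aq'\|^2\le2\alpha$. In particular, $\|h\|/\alpha\le2$.

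If $|\langle q,g\rangle|\le\|g\|/4$, regularity and (21) give $\|g'\|\ge\|g\|/3$. Otherwise, for each $\alpha\in[1/2,2]$, the vector $g'/\|g\|$ is Gaussian with covariance at least $I/64$, in a space of dimension greater than $a$. In both cases,
$$\mathbb E\big[1_{\rm regular}\,\|g'\|^{-a}\mid\text{history}\big]\le C\|g\|^{-a}.$$
Multiplying these conditional bounds over the $R$ starts and the $RT$ requests proves (20). □

To account for stored real numbers we need three known facts.

**(F1)** Sets defined from semialgebraic sets by a fixed first-order formula are semialgebraic. A semialgebraic relation has a semialgebraic selection, which is continuous outside a set of measure zero [20]. The resulting formats are bounded independently of the coefficients, as one sees by treating the coefficients as variables.

**(F2)** A semialgebraic subset of a fixed ball, of bounded format and volume at least $\delta$, contains a ball of radius $c\delta$. Indeed, its boundary lies in an algebraic hypersurface of bounded degree, whose $\gamma$-neighborhood has volume $O(\gamma)$ within the fixed ball [21].

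**(F3)** Gromov's waist theorem [22, 23] states that a continuous map from the unit sphere $S^j$ to $R^M$, $M\le j$, has a fiber whose $\varepsilon$-neighborhood, for every $\varepsilon>0$, has at least the volume of the $\varepsilon$-neighborhood of an equatorial $S^{j-M}$. This volume is at least $c\varepsilon^M$ for $\varepsilon\le1$.

**Lemma 9.** *Fix $n,T,R,a$ as in Lemma 8, an integer $M$, and a bound on formats. There are $c,\kappa>0$ with the following property. Consider $T$-step procedures indexed by $\sigma\in R^M$, whose requests are semialgebraic functions, of that format, of $\sigma$, $b$, and the preceding products. Let $\theta,\delta\in(0,1)$ and $0<\eta\le1/4$ satisfy*

$$\theta^{aR}<c\,\delta^\kappa\eta^{M+1}. \tag{22}$$

*Then there is a set $E$ of volume at most $\delta$ such that, for every symmetric $A\notin E$ with $\|A-I\|\le1/4$ and every $\sigma$,*

$$\mathbb P\{\operatorname{res}_\sigma(A+\eta Z,b)\le\theta\}\le\delta. \tag{23}$$

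*Here the symmetric matrix $Z$ and the vector $b$ are independent and uniform in their unit balls.*

*Proof.* By (F1) and (F2), whenever (23) fails, its event contains a product of two balls of radius $\gamma=c_1\delta$, one in $Z$ and one in $b$. Let $\Gamma$ be the set of pairs $(A,\sigma)$ with $\|A-I\|\le1/4$ for which such a product exists. Let $E$ be its projection onto the first factor. Both sets have bounded format, and (23) holds off $E$.

Suppose that $E$ has volume greater than $\delta$. By (F1) and (F2), a selection $\sigma(A)$ of $\Gamma$ is continuous on a closed ball of radius $\gamma'=c_2\delta\le1$.

Some fiber $\{\sigma(A)=\sigma^*\}$ contains at least

$$c_3\,\delta^d\eta^{M+1-d} \tag{24}$$

points at mutual distances greater than $2\eta$. If $M+1\ge d$ or $\eta>\gamma'$, a single point suffices. Otherwise apply (F3) on the boundary sphere, with $\varepsilon=\eta/\gamma'$. Take a maximal separated subset of the resulting fiber, with $J$ points. After rescaling, $J$ caps of radius $O(\varepsilon)$ cover the $\varepsilon$-neighborhood of the fiber. Thus $J\varepsilon^{d-1}\ge c'\varepsilon^M$, which gives (24).

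Within distance $\eta$ of each of these points lies a ball of matrices of radius $\eta\gamma$, on which the procedure $\sigma^*$ reaches residual at most $\theta$ for all $b$ in a ball of radius $\gamma$. These balls of matrices are disjoint and lie in $\mathcal A$. Lemma 8 therefore yields
$$\delta^d\eta^{M+1-d}\,(\eta\gamma)^d\,(\gamma^n\theta^{-a})^R\le C.$$
This contradicts (22) if $\kappa=2d+nR$ and $c$ is small. □

**Theorem 10.** *Let $50\le m\le n$, $0<\beta\le1$, $K\ge1$, and $\Omega=R^n_+$. For every deterministic or randomized algebraic method with storage $m$, there are a mapping $F(x)=A(x-x^*)$, with $A\in\mathcal A$ and $x^*\in\Omega$, and a rule for returning its values, with the following properties. Conditions A, B, and C hold, and even $u_k=O(\omega(\nu_k)^K)$. With probability at least $9/10$,*

$$\limsup_{k\to\infty}\,(L_k^+)^{n/k}\le C_K\,m\ln m\quad(\beta=1),\qquad \limsup_{k\to\infty}\frac{(L_k^+)^{1-\beta}}k\le44K(1-\beta)\frac mn\quad(\beta<1). \tag{25}$$

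*Here $L_k^+=\max\{L_k,0\}$, and $C_K$ depends only on $K$.*

*Proof.* Let $T,R,a$ be as in Lemma 8; they are chosen at the end. Put $M=mn+n$ and $G=(M+2)/(aR)$. Starting from a small $r_0>0$, define
$$\eta_j=\omega(r_{j-1})^{2K},\qquad \tau_j=\eta_jr_{j-1},\qquad \theta_j=\eta_j^G,\qquad r_j=\tau_j\theta_j.$$
The numbers $\Lambda_j=\ln(1/r_j)$ satisfy

$$\Lambda_j=\Lambda_{j-1}+2K(1+G)\Lambda_{j-1}^\beta. \tag{26}$$

In particular $\Lambda_j\ge\Lambda_0+j$. For each fixed $\varepsilon>0$, it follows that $\sum_j\omega(r_j)^\varepsilon\to0$ as $r_0\to0$. We may thus assume that

$$\lambda_j:=\sum_{i>j}\eta_i\le\omega(r_j)^K/100\qquad(j\ge0). \tag{27}$$

*The mapping.* Draw $A_0$ uniformly from the ball of symmetric matrices of radius $1/8$ about $I$, and let $c_0=(1,\ldots,1)^T$. With independent $Z_j,b_j$ distributed as in Lemma 9, set
$$A_j=A_{j-1}+\eta_jZ_j,\qquad c_j=c_{j-1}+\tau_jA_j^{-1}b_j,\qquad F_j(z)=A_j(z-c_j).$$
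All the $A_j$ are within $1/4$ of $I$. The limits $A=\lim A_j$ and $x^*=\lim c_j$ satisfy

$$\|A-A_j\|\le\lambda_j,\qquad \|x^*-c_j\|\le2r_j\lambda_j. \tag{28}$$

Hence $A\in\mathcal A$ and $x^*\in R^n_+$. Divide the evaluations into consecutive blocks of length $T$, and return $F_j(z_k)$ in block $j$.

*Progress in one block.* With $v=(z-c_{j-1})/\tau_j$ we have $F_j(z)=\tau_j(A_jv-b_j)$. Block $j$ is therefore a $T$-step procedure, indexed by the state at its start together with $c_{j-1}$. This index lies in $R^M$, and the format is bounded independently of $j$ and $r_0$.

Since $\theta_j^{aR}=\eta_j^{M+2}$, inequality (22) holds with $\delta_j=(2\eta_j/c)^{1/\kappa}$, which is less than one for small $r_0$. The density of $A_{j-1}$ is at most the maximum of the density of $A_0$. Moreover, $(Z_j,b_j)$ is independent of $A_{j-1}$ and the index. Lemma 9 shows that, except with probability $C\delta_j$,

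$$\|F_j(z_k)\|>r_j\quad\text{for every }k\text{ in block }j. \tag{29}$$

For small $r_0$ the exceptional probabilities sum to at most $1/10$. By Fubini's theorem we can fix the sequence $(F_j)$ so that (29) holds for all $j$ with probability at least $9/10$ over the method's own randomness. Should (29) ever fail, we return exact values from that evaluation onward.

*Accuracy of the values.* Whenever $\|F_j(z)\|>r_j$, (28) gives
$$\|F(z)-F_j(z)\|\le2\lambda_j\|F_j(z)\|+4\lambda_jr_j\le6\lambda_j\|F_j(z)\|.$$
Before any failure we therefore have $\nu_k\ge r_j/2$ in block $j$, and we may take $u_k=7\lambda_j$. By (27), these errors satisfy Condition B and are $O(\omega(\nu_k)^K)$. If no failure occurs, then

$$L_k\le\Lambda_{\lceil k/T\rceil}+\ln2\qquad\text{for all }k. \tag{30}$$

*The case $\beta=1$.* Take

$$R=1,\qquad T=n-\lceil n/\ln m\rceil,\qquad a=(n-T)/2. \tag{31}$$

Then $G\le2(m+2)\ln m$. Also $T\ge n(1-2/\ln m)$, so $n/T\le1+5/\ln m$. By (26) and (30),
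$$\limsup_k\,(L_k^+)^{n/k}\le\big(1+2K(1+G)\big)^{1+5/\ln m}\le C_K\,m\ln m.$$

*The case $\beta<1$.* Take $T=\lceil n/m\rceil$, $R=\lfloor m/4\rfloor$, and $a=n/4$. Then $RT\le n/2$ and $R\ge m/5$, so $G\le21$. Concavity and (26) give
$$\Lambda_j^{1-\beta}-\Lambda_{j-1}^{1-\beta}\le44K(1-\beta).$$
Now (30) and $T\ge n/m$ complete the proof. □

If we restrict the word length instead, neither algebraic operations nor evaluation errors need be assumed.

**Theorem 11.** *Let $50\le m\le n$ and $K\ge1$. Consider a deterministic method (19) with arbitrary Borel maps and exact values. Suppose that its state after the $k$th evaluation is a binary string of length at most $C_0+KmnL_k^+/\ln2$, for some constant $C_0$. Then, for almost every $(A,b)\in\mathcal A\times\mathbb B$, its run on $F(x)=Ax-b$, $\Omega=R^n$, satisfies*
$$\limsup_{k\to\infty}\,(L_k^+)^{n/k}\le C_K\,m\ln m.$$

*Proof.* Use the parameters (31), and set $G=(Kmn+1)/a$ and $r_j=r_{j-1}^G$, with $0<r_0<1$. If $\nu_{(j-1)T}>r_{j-1}$, the state at the start of block $j$ belongs to a fixed set of at most $Cr_{j-1}^{-Kmn}$ strings. For $j=1$ there is only one state. Each state defines a $T$-step procedure.

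By Lemma 8 and Markov's inequality, the pairs $(A,b)$ for which any of these procedures reaches residual at most $r_j$ have measure at most
$$Cr_{j-1}^{-Kmn}r_j^a=Cr_{j-1}.$$
Outside the union of these sets, induction gives $\nu_{jT}>r_j$ for every $j$. There the upper limit is at most $G^{n/T}\le C_Km\ln m$. The measure of the union tends to zero with $r_0$. □

## 5. Conclusions

In the algebraic model of Section 4, the best order per $n$ evaluations attainable with $m$ stored vectors, $50\le m\le n$, is $m$ up to a factor $O(\ln m)$. For the rougher classes of Condition C, storage times evaluations is asymptotically constant, up to absolute factors. A single projection method, with a suitable choice of $\ell$, attains both rates and converges globally on every solvable continuous monotone equation.

These results are asymptotic. The neighborhood in Lemma 5 depends on the conditioning of the matrices (8) and may be very small, and we have not tested the method numerically. Two questions remain open: whether the gap of $\ln^2m$ in (3) can be closed, and whether the lower bound persists for nonlinear mappings when both function values and stored numbers are exact.
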